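\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fU}{\mathfrak{U}}
\DeclareMathOperator{\vol}{vol}

\title{Differentially Private Exploration in Linear MDPs:\\ A Short Proof without Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

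\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of \citet{luyo} on private exploration in linear Markov decision processes (MDPs): batched least-squares value iteration with Gaussian noise is $(\epsilon,\delta)$-jointly differentially private and has regret $\wt O(\sqrt{d^3H^4K}+d^{8/5}H^{11/5}K^{3/5}/\epsilon^{2/5})$. We keep their algorithm and their parameters. Our main observation is that the privacy noise gives the released statistics a bounded density. One application of Fubini's theorem then replaces both the covering of the value functions and the self-normalized concentration inequality. The proof is self-contained, and its only tail bound is the scalar Azuma--Hoeffding inequality. It also shows that retuning the parameters lowers the factor $d^{8/5}$ to $d^{7/5}$.
\end{abstract}

\section{INTRODUCTION}

A reinforcement learning (RL) agent that serves one user per episode may reveal the data of earlier users through the actions it recommends to later ones. Joint differential privacy (JDP) limits this leakage, and it is the usual requirement in contextual bandits and RL when users trust the agent \citep{shariff,vietri}. For linear MDPs \citep{jin}, the first regret bound under JDP is due to \citet[Thm.~8]{luyo}. Their algorithm is a noisy version of \textsc{LSVI-UCB} that changes its policy on a fixed schedule, and its regret over $K$ episodes grows as $K^{3/5}$.\footnote{Their paper also has results on linear-mixture MDPs, a different model that we do not revisit.}

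The main difficulty in the analysis is that the regression targets are built from a value function which was itself fitted to the data. The known proof follows the non-private theory. It bounds the regression weights, builds a net of the possible value functions, applies a self-normalized vector inequality at each point of the net, and controls the discretization error. The privacy noise is one more error term. As far as we know, later analyses of private least-squares methods for exploration in linear MDPs all keep this step (see App.~\ref{app:related}).

In this paper, we use the noise to remove that step. At each stage, the value function and the estimation error are both determined by four noisy statistics. Given the data, these statistics have a density bounded by one. Hence the probability that they take a bad value is at most the expected \emph{volume} of the set of bad values. By Fubini's theorem, this volume can be bounded one fixed value at a time, and for a fixed value there is only a scalar martingale to control.

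The other steps are short as well (Tab.~\ref{tab:summary}). We sum the exploration bonuses batch by batch, so they never have to be compared with those of an unbatched algorithm. Privacy follows from the familiar likelihood-ratio calculation for Gaussian noise, done once for the whole run.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{p{0.14\textwidth}p{0.46\textwidth}p{0.29\textwidth}}
\toprule
Step & \citet[App.~E.2]{luyo} & This paper\\
\midrule
Privacy & Nested advanced compositions, billboard lemma & One likelihood ratio\\[2pt]
Noise size & Spectral bound for Gaussian matrices, $\chi^2$ tails & Scalar Gaussian tail\\[2pt]
Confidence & Weight bounds, covering number, self-normalized inequality, discretization error & Azuma--Hoeffding and Fubini (Lem.~\ref{lem:conf})\\[2pt]
Bonuses & Elliptical potential, norm--determinant comparison, count of exceptional steps & One telescoping sum (Lem.~\ref{lem:bonus})\\
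\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Both also use the standard optimism argument.}
\label{tab:summary}
\end{table}

\section{PRELIMINARIES}

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, rewards $r_h(s,a)\in[0,1]$ and transition kernels $P_h$. We write $P_hV(s,a)=\int V(s')P_h(\mathrm ds'|s,a)$ and $\norm{x}_A^2=x^\top Ax$. The value of a deterministic policy $\pi$ and the optimal value satisfy
\[
V^\pi_h(s)=(r_h+P_hV^\pi_{h+1})(s,\pi_h(s)),\qquad V^\star_h(s)=\max_a\,(r_h+P_hV^\star_{h+1})(s,a),
\]
with $V^\pi_{H+1}=V^\star_{H+1}=0$.

\begin{assumption}[Linear MDP]\label{asm:linear}
There are features $\phi(s,a)\in\RR^d$, vectors $\theta_h\in\RR^d$ and $\RR^d$-valued measures $\mu_h$ such that $r_h(s,a)=\phi(s,a)^\top\theta_h$ and $P_h(\cdot|s,a)=\phi(s,a)^\top\mu_h(\cdot)$. They satisfy $\norm{\phi(s,a)}\le1$, $\norm{\theta_h}\le\sqrt d$ and $\norm{\int V\mathrm d\mu_h}\le\sqrt d\,\norm{V}_\infty$ for all bounded measurable $V$.
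\end{assumption}

For $V:\mathcal S\to[0,H]$, put $w_h[V]=\theta_h+\int V\mathrm d\mu_h$. Then
\begin{equation}\label{eq:linear}
r_h+P_hV=\phi^\top w_h[V],\qquad \norm{w_h[V]}\le2H\sqrt d .
\end{equation}

\subsection{Privacy-Preserving Exploration}

In episode $k\in[K]$, a user starts from a state $s_{k,1}$, which may depend arbitrarily on the past, and follows a policy $\pi^k$ chosen by the algorithm. This produces a trajectory $(s_{k,h},a_{k,h},r_{k,h})_h$, and we write $\phi_{k,h}=\phi(s_{k,h},a_{k,h})$. The regret is $R(K)=\sum_{k}(V_1^\star-V_1^{\pi^k})(s_{k,1})$.

For the purpose of privacy, a user is a tree of depth $H$ listing the states, rewards and features with which the user would answer each sequence of actions \citep{vietri}. Rewards lie in $[0,1]$ and features have norm at most one, but the trees are otherwise arbitrary.

\begin{definition}[Joint DP]
Given a sequence $\fU$ of $K$ users, let $\mathcal M_{-k}(\fU)$ consist of the policies computed by the algorithm and the actions of all users other than the $k$-th. The algorithm is $(\epsilon,\delta)$-JDP if
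\[
\PP(\mathcal M_{-k}(\fU)\in E)\le e^\epsilon\,\PP(\mathcal M_{-k}(\fU')\in E)+\delta
\]
for every $k$, every measurable $E$, and all $\fU,\fU'$ that differ only in user $k$.
\end{definition}

\section{PRIVACY IN LINEAR MDPS}

Alg.~\ref{alg:main} is Algorithm~2 of \citet{luyo} in lighter notation (App.~\ref{app:param} gives the correspondence). It splits the episodes into $B$ batches of length at most $m=\lceil K/B\rceil$,
\[
\cI_b=\{bm+1,\dots,(b+1)m\}\cap[K],\qquad 0\le b<B .
\]
Sums over $k$ are always restricted to $[K]$. The design matrix of the first $b$ batches is $G_{b,h}=\sum_{k\le bm}\phi_{k,h}\phi_{k,h}^\top$.

This matrix is perturbed by the tree-based method \citep{dnpr,chan}, which we write as a recursion. Let $b^-$ be $b$ with its lowest nonzero binary digit set to zero. The dyadic decomposition of $(0,b]$ is that of $(0,b^-]$ together with one new node, $(b^-,b]$. So the noise $N_{b,h}$ is $N_{b^-,h}$ plus a fresh matrix, and it is a sum of at most $B_0=\lceil\log_2B+1\rceil$ independent matrices.

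\begin{algorithm}[h]
\small
\caption{Private Batched \textsc{LSVI-UCB} \citep{luyo}}\label{alg:main}
\KwIn{number of batches $B$, noise levels $\sigma_\Lambda,\sigma_u$, regularizer $\lambda$, radius $\beta$}
Set $N_{0,h}=0$ for all $h$, and play a fixed policy in batch $\cI_0$\\
\For{$b=1,\dots,B-1$}{
  $V_{b,H+1}=0$\\
  \For{$h=H,\dots,1$}{
    Draw $Z_{b,h}\in\RR^{d\times d}$ with independent $\mathcal N(0,\sigma_\Lambda^2)$ entries\\
    $N_{b,h}=N_{b^-,h}+\frac12(Z_{b,h}+Z_{b,h}^\top)$ and $\wt\Lambda_{b,h}=G_{b,h}+\lambda I+N_{b,h}$\\
    Draw $\eta_{b,h}\sim\mathcal N(0,\sigma_u^2I)$\\
    $\wt u_{b,h}=\sum_{k\le bm}\phi_{k,h}\big(r_{k,h}+V_{b,h+1}(s_{k,h+1})\big)+\eta_{b,h}$ and $\wt w_{b,h}=\wt\Lambda_{b,h}^{-1}\wt u_{b,h}$\\
    $Q_{b,h}=\Pi_{[0,H]}\big[\phi^\top\wt w_{b,h}+\beta\norm{\phi}_{\wt\Lambda_{b,h}^{-1}}\big]$ and $V_{b,h}=\max_aQ_{b,h}(\cdot,a)$
  }
  In batch $\cI_b$, play the policy $\pi_b$ that is greedy for $(Q_{b,h})_h$
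}
\end{algorithm}

Here $\Pi_{[0,H]}$ is clipping to $[0,H]$, and ties are broken by a fixed rule. If $\wt\Lambda_{b,h}$ is not positive definite, we set $Q_{b,h}=0$. With $\iota=\log(6dKH/p)$, the proof uses three properties of the parameters:
\begin{equation}\label{eq:param}
\sigma_\Lambda\ge\frac{\sigma_u}H\ge\frac{16}\epsilon\sqrt{BH\log(e/\delta)},\qquad
\lambda\ge4d\sigma_\Lambda\sqrt{B_0\iota},\qquad
\beta\ge7H\sqrt{d\lambda\iota}.
\end{equation}
Note that $\iota\ge1$, $\sigma_\Lambda,\sigma_u\ge16$ and $\lambda\ge2d$.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta,p\in(0,1)$ and $1\le B\le K$, and suppose that \eqref{eq:param} holds. Then Alg.~\ref{alg:main} is $(\epsilon,\delta)$-JDP. Under Asm.~\ref{asm:linear}, with probability at least $1-p$,
\begin{equation}\label{eq:explicit}
R(K)\le B\beta^2+2dH^2m\log_2(1+K)+\sqrt{8H^3K\iota}.
\end{equation}
The parameters of \citet{luyo} satisfy \eqref{eq:param}, and for them this gives
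\begin{equation}\label{eq:rate}
R(K)=\wt O\left(\sqrt{d^3H^4K}+\frac{d^{8/5}H^{11/5}K^{3/5}}{\epsilon^{2/5}}\right),
\end{equation}
where $\wt O$ hides factors polylogarithmic in $d,H,K,1/p,1/\delta$.
\end{theorem}

The first term of \eqref{eq:explicit} grows with the number of updates, and the second with the delay between them. The rate $K^{3/5}$ balances the two. The general form of the theorem has two further consequences.

\begin{remark}[Dependence on $d$]
Equality in \eqref{eq:param} gives $\beta^2=\wt O(d^2H^{5/2}\sqrt B/\epsilon)$. With $B=\lceil(K\epsilon)^{2/5}d^{-2/5}H^{-1/5}\rceil$, the calculation that ends Sec.~\ref{sec:proof} then yields $R(K)=\wt O(d^{7/5}H^{11/5}K^{3/5}/\epsilon^{2/5})$.
\end{remark}

\begin{remark}[Removing the Tree]
We use only that $b^-<b$ and that $N_{b,h}$ has at most $B_0$ summands. The theorem therefore also holds with $b^-=0$ for all $b$, that is, with independent noise at each update.
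\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Every tail bound below is an instance of the Azuma--Hoeffding inequality, recalled as Clm.~\ref{clm:azuma}.

\paragraph{Privacy analysis.}
Suppose that at each step $(b,h)$ the algorithm publishes the two messages
\[
(G_{b,h}-G_{b^-,h}+Z_{b,h})/\sigma_\Lambda\qquad\text{and}\qquad\wt u_{b,h}/\sigma_u .
\]
List all messages in order as $y=(y_t)_t$. There are at most $2BH$ of them. Each matrix $G_{b,h}+N_{b,h}$ is recovered by rescaling, symmetrizing and summing messages of the first kind. So the messages published up to any time determine all the value functions and policies computed up to that time. In turn, a user's trajectory is determined by the policy and by that user's own tree. It follows that
\[
y_t=f_t(\fU,y_{<t})+g_t,
\]
where $g_t$ is a fresh standard Gaussian vector and $f_t$ is a sum over users whose $k$-th term depends only on user $k$ and on $y_{<t}$. Because of the clipping, each term has Euclidean norm at most $\max\{1/\sigma_\Lambda,2H/\sigma_u\}=2H/\sigma_u$.

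Let $\fU,\fU'$ differ only in user $k$, and put $\Delta_t=f_t(\fU,y_{<t})-f_t(\fU',y_{<t})$. All terms but the $k$-th cancel, so by \eqref{eq:param}
\[
\sum_t\norm{\Delta_t}^2\le2BH\Big(\frac{4H}{\sigma_u}\Big)^2\le\rho:=\frac{\epsilon^2}{8\log(e/\delta)} .
\]
Let $q,q'$ be the densities of $y$ under $\fU,\fU'$. Under $\fU$,
\[
\log\frac{q(y)}{q'(y)}=\frac12\sum_t\big(\norm{g_t+\Delta_t}^2-\norm{g_t}^2\big)\le\frac\rho2+\sum_t\langle\Delta_t,g_t\rangle .
\]
By Clm.~\ref{clm:azuma}, with probability at least $1-\delta$ this is at most $\rho/2+\sqrt{2\rho\log(1/\delta)}\le\epsilon$. Hence $\int_Fq\le e^\epsilon\int_Fq'+\delta$ for every measurable $F$. The output $\mathcal M_{-k}$ is the same function of $y$ under $\fU$ and under $\fU'$, so the algorithm is $(\epsilon,\delta)$-JDP.

\paragraph{Regret analysis.}
Let $\cE$ be the event that every entry of every $N_{b,h}$ and $\eta_{b,h}/H$ has absolute value at most $\lambda/(2d)$. There are at most $2d^2KH$ such entries, each a centered Gaussian of variance at most $B_0\sigma_\Lambda^2$. By \eqref{eq:param} and Clm.~\ref{clm:azuma}, $\PP(\cE^c)\le4d^2KHe^{-2\iota}\le p/9$. On $\cE$, bounding the operator norm by the Frobenius norm,
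\begin{equation}\label{eq:noise}
\norm{N_{b,h}}\le\lambda/2,\qquad\norm{\eta_{b,h}}\le H\lambda/2,\qquad\wt\Lambda_{b,h}\succeq G_{b,h}+\tfrac\lambda2I .
\end{equation}

The next lemma is the main step.

\begin{lemma}[Confidence]\label{lem:conf}
Fix $1\le b<B$ and $h\in[H]$. With probability at least $1-e^{-\iota}$, either $\cE$ fails or
\begin{equation}\label{eq:conf}
\norm{\wt w_{b,h}-w_h[V_{b,h+1}]}_{\wt\Lambda_{b,h}}\le\beta .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $b$. Let $\cX$ denote the trajectories of the first $b$ batches, and let
\[
Y=(\wt\Lambda_{h+1},\wt u_{h+1},\wt\Lambda_h,\wt u_h),
\]
omitting the first two blocks if $h=H$. Listing a symmetric matrix by its upper triangle, we view $Y$ as a vector with at most $4d^2$ coordinates. Its blocks are generated in turn, after $\cX$. Each is a quantity already determined plus a fresh Gaussian vector with independent coordinates of variance at least one. So each block has density at most one given everything before it, and therefore \emph{$Y$ has density at most one given $\cX$}.

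Let $C$ be the set of points $y$ whose matrix blocks are positive definite and whose coordinates lie in $[-3HK\lambda,3HK\lambda]$. On $\cE$ we have $Y\in C$, by \eqref{eq:noise} and because no coordinate exceeds $\max\{K+3\lambda/2,\ 2HK+H\lambda/2\}$ in absolute value. Since $\log(6HK\lambda)\le\iota+\log(\lambda/d)\le\iota\lambda/d$,
\[
\vol(C)\le(6HK\lambda)^{4d^2}\le e^{4d\lambda\iota}.
\]

The function $V_{h+1}$ and the error $\wt w_h-w_h[V_{h+1}]$ depend on the run only through $Y$. For $y\in C$, let $V_y$ and $x_y$ be the function and the vector obtained by substituting $y$ for $Y$ in their definitions. Put $\xi_k(V)=V(s_{k,h+1})-P_hV(s_{k,h},a_{k,h})$. Call $y\in C$ \emph{bad for $\cX$} if
\begin{equation}\label{eq:bad}
\sum_{k\le bm}(x_y^\top\phi_{k,h})\,\xi_k(V_y)>\tfrac12\,x_y^\top G_hx_y+5H^2d\lambda\iota .
\end{equation}
For a fixed $y$, both $V_y$ and $x_y$ are deterministic. Under the law of the actual run, with no conditioning on $Y$, the summands are then martingale differences bounded by $H|x_y^\top\phi_{k,h}|$. Clm.~\ref{clm:azuma} with $\alpha=H^{-2}$ shows that $y$ is bad with probability at most $e^{-5d\lambda\iota}$. The density bound and Fubini's theorem now give
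\[
\PP(Y\text{ is bad for }\cX)\le\EE\big[\vol\{y\in C:y\text{ is bad for }\cX\}\big]=\int_C\PP(y\text{ is bad for }\cX)\,\mathrm dy\le e^{-d\lambda\iota}\le e^{-\iota}.
\]

Finally, suppose that $\cE$ holds and that $Y$ is not bad. Write $w=w_h[V_{h+1}]$ and $x=\wt w_h-w$. By \eqref{eq:linear},
\[
\wt\Lambda_hx=\wt u_h-\wt\Lambda_hw=\sum_{k\le bm}\phi_{k,h}\,\xi_k(V_{h+1})+z,\qquad z=\eta_h-(\lambda I+N_h)w .
\]
By \eqref{eq:linear} and \eqref{eq:noise}, $\norm z\le4\lambda H\sqrt d$, so $x^\top z\le\frac\lambda4\norm x^2+16H^2d\lambda$. Multiply the last display by $x^\top$, and use the failure of \eqref{eq:bad} at $y=Y$ and then \eqref{eq:noise}:
\[
\norm x_{\wt\Lambda_h}^2\le\tfrac12\,x^\top\big(G_h+\tfrac\lambda2I\big)x+21H^2d\lambda\iota\le\tfrac12\norm x^2_{\wt\Lambda_h}+\tfrac12\beta^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Sum of Bonuses]\label{lem:bonus}
On $\cE$, put $\Gamma_{k,h}=\min\{H,\,2\beta\norm{\phi_{k,h}}_{\wt\Lambda_{b,h}^{-1}}\}$ for $k\in\cI_b$ and $b\ge1$. Then, for every $h$,
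\[
\sum_{k>m}\Gamma_{k,h}\le B\beta^2/H+dHm\log_2(1+K).
\]
\end{lemma}

\begin{proof}
Let $\Lambda_b=I+G_{b,h}$ and $t_b=\sum_{k\in\cI_b}\norm{\phi_{k,h}}^2_{\Lambda_b^{-1}}$. This is the trace of the positive semidefinite matrix $M=\Lambda_b^{-1/2}(\Lambda_{b+1}-\Lambda_b)\Lambda_b^{-1/2}$, so
\[
1+t_b\le\det(I+M)=\det\Lambda_{b+1}/\det\Lambda_b .
\]
Since $\wt\Lambda_{b,h}\succeq\Lambda_b$, the AM--GM inequality gives $\Gamma_{k,h}\le\beta^2/(Hm)+Hm\norm{\phi_{k,h}}^2_{\Lambda_b^{-1}}$. We also have $\Gamma_{k,h}\le H$, and $\min\{1,t\}\le\log_2(1+t)$ for $t\ge0$. Thus
\[
\sum_{k\in\cI_b}\Gamma_{k,h}\le\frac{\beta^2}H+Hm\min\{1,t_b\}\le\frac{\beta^2}H+Hm\log_2\frac{\det\Lambda_{b+1}}{\det\Lambda_b}.
\]
Sum over $1\le b<B$, and use $\det\Lambda_1\ge1$ and $\det\Lambda_B\le(1+K)^d$.
\end{proof}

We conclude with the usual optimism argument \citep{jin,wang}. Let $D_{b,h}=V_{b,h}-V_h^{\pi_b}$, and for $k\in\cI_b$ with $b\ge1$ let
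\[
\zeta_{k,h}=P_hD_{b,h+1}(s_{k,h},a_{k,h})-D_{b,h+1}(s_{k,h+1}).
\]
These are martingale differences bounded by $2H$. By Clm.~\ref{clm:azuma}, Lem.~\ref{lem:conf} and a union bound, with probability at least $1-p/9-(KH+1)e^{-\iota}\ge1-p$, the event $\cE$ holds, \eqref{eq:conf} holds for all $(b,h)$, and $\sum_{k>m}\sum_h\zeta_{k,h}\le\sqrt{8H^3K\iota}$. We work on this event.

By \eqref{eq:linear}, \eqref{eq:conf} and Cauchy--Schwarz, $\phi^\top\wt w_{b,h}$ is within $\beta\norm\phi_{\wt\Lambda_{b,h}^{-1}}$ of the nonnegative function $r_h+P_hV_{b,h+1}$. Adding the bonus and clipping gives
\[
\min\{H,\,r_h+P_hV_{b,h+1}\}\le Q_{b,h}\le r_h+P_hV_{b,h+1}+\min\big\{H,\,2\beta\norm\phi_{\wt\Lambda_{b,h}^{-1}}\big\}.
\]
The left inequality yields $V_{b,h}\ge V_h^\star$ by backward induction on $h$. The right one, evaluated at $(s_{k,h},a_{k,h})$ for $k\in\cI_b$, yields
\[
D_{b,h}(s_{k,h})\le D_{b,h+1}(s_{k,h+1})+\zeta_{k,h}+\Gamma_{k,h}.
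\]
So episode $k\in\cI_b$ has regret at most $D_{b,1}(s_{k,1})\le\sum_h(\zeta_{k,h}+\Gamma_{k,h})$. Batch $\cI_0$ has regret at most $Hm\le dH^2m\log_2(1+K)$. Summing and applying Lem.~\ref{lem:bonus} proves \eqref{eq:explicit}.

It remains to insert the parameters of \citet{luyo}. By App.~\ref{app:param}, they satisfy \eqref{eq:param}, with
\[
B=\lceil B_\star\rceil,\qquad B_\star=(K\epsilon)^{2/5}d^{-3/5}H^{-1/5}\le K,\qquad\beta^2=\wt O\big(d^{5/2}H^{5/2}\sqrt B/\epsilon\big).
\]
Set $R_\star=d^{8/5}H^{11/5}K^{3/5}\epsilon^{-2/5}$, and note that $R_\star=dH^2K/B_\star=d^{5/2}H^{5/2}B_\star^{3/2}/\epsilon$. If $B_\star\le1$, then $R(K)\le HK\le R_\star$. Otherwise $B\le2B_\star$ and $m\le2K/B_\star$, so each term of \eqref{eq:explicit} is $\wt O(R_\star)$. This proves \eqref{eq:rate}. \qed

\section{CONCLUSIONS}

We proved the privacy and regret guarantees of \citet{luyo} for linear MDPs from one scalar tail bound, Fubini's theorem and a telescoping sum. The quantity $d^2$, which the usual proof obtains as a metric entropy, appears here simply as the number of released coordinates.

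The argument relies on the noise, so it does not apply to non-private \textsc{LSVI-UCB}. On the other hand, it uses no Lipschitz property of the map from statistics to value functions. It may therefore help in analyzing private algorithms whose value functions are awkward to cover.

\appendix

\section{Related Work}\label{app:related}

The analysis of \citet{luyo} combines the covering argument of \citet{jin}, the self-normalized inequality of \citet{aps} and the batching argument of \citet{wang}. \citet{ngo} and \citet{sahu} stated $\sqrt K$ bounds for algorithms with data-dependent update times. \citet{hezhou} reported gaps in those two analyses, and \citet{zhou} proposed a switching rule suited to noisy design matrices. This line of work changes the schedule, and it still needs a confidence bound for a data-dependent value function. \citet{hezhou} obtain a $K^{3/5}$ rate for general function classes with a different algorithm, which uses the exponential mechanism and is analyzed by uniform convergence from a fixed initial state. More recently, \citet{he} analyzed batched private policy optimization in linear MDPs, again by covering. Our convention for matrices that are not positive definite is essentially the one used there.

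Our tools have clear precedents. The Fubini step in Lem.~\ref{lem:conf} is a truncated form of the maximal-leakage bound of \citet{esposito}, which \citet{issa} applied to noisy iterative algorithms. It is also a continuous analogue of the description-length bound of \citet{holdout}. Offsetting a martingale by its quadratic variation, as in \eqref{eq:bad}, is standard for least squares \citep[e.g.,][]{russo}. What we have not seen before is the use of these ideas, applied jointly to the value function and the error direction, to remove covering and self-normalization from the analysis of value iteration.

The privacy calculation is the one behind concentrated differential privacy \citep{bun}, which \citet{ngo} already used to shorten the privacy accounting in linear MDPs. Its last step is the billboard argument of \citet{hsu}. Lem.~\ref{lem:bonus} is a variant of the log-determinant potential argument \citep[e.g.,][]{aps}. Comparisons of traces and determinants over whole batches appear, for instance, in \citet{huang}.

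\section{Initialization of the Parameters in Alg.~\ref{alg:main}}\label{app:param}

Write $L=\log(6KH/p)$, so that $\iota=L+\log d$. \citet[App.~E.1]{luyo} take $B=\lceil B_\star\rceil$ and
\begin{gather*}
\sigma_u=\frac{128H\sqrt{BH}}\epsilon\log^2\frac{32HB_0B}\delta,\qquad
\sigma_\Lambda=\frac{\sqrt{B_0}\,\sigma_u}H,\qquad
\Upsilon=\sigma_\Lambda B_0(4\sqrt d+2L),\\
\lambda=d+d\Upsilon+\Upsilon,\qquad
\beta=24H\sqrt{d(d+d\Upsilon)}\,\log\chi,\qquad
\chi=\frac{24^2\cdot18\,K^2dHU_K}p,\\
U_K=\max\Big\{1,\ 2H\sqrt{\frac K{1+\Upsilon}}+\frac{\sigma_u(\sqrt d+2\sqrt\iota)}{d+d\Upsilon}\Big\}.
\end{gather*}
Our $\lambda$ is the sum of their three diagonal shifts, namely their regularizer $d$, their $c_K=d\Upsilon$, and $\Upsilon$. Their first batch uses the greedy policy for $\wt w=0$ and $\wt\Lambda=dI$, which is a fixed policy. They draw all the noise in advance, which has the same law as drawing each variable at its first use.

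The first condition in \eqref{eq:param} is immediate. The second holds because $\lambda\ge d\Upsilon$ and $(4\sqrt d+2L)^2\ge16(d+L)\ge16\iota$.\footnote{Their appendix divides $Z+Z^\top$ by $\sqrt2$, where their algorithm divides by $2$. This multiplies the level of the matrix noise by $\sqrt2$, and \eqref{eq:param} still holds since $B_0\ge\sqrt{2B_0}$ for $B\ge2$. For $B=1$ no noise is used.} The third holds because $d+d\Upsilon\ge\lambda/2$ and $\log\chi\ge\iota\ge1$. Finally, $\Upsilon\ge\sigma_u/H$ gives $U_K\le2H\sqrt K+3H\sqrt\iota$. Hence $\log\chi=O(\iota)$ and $\beta^2=\wt O(d^2H^2\Upsilon)=\wt O(d^{5/2}H^{5/2}\sqrt B/\epsilon)$.

\section{Auxiliary Results}

\begin{claim}[\citealp{hoeffding,azuma}]\label{clm:azuma}
Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal F_t)$, and let $v_t\ge0$ be $\mathcal F_{t-1}$-measurable. Suppose that, given $\mathcal F_{t-1}$, the variable $X_t$ is either $\mathcal N(0,v_t)$ or centered with $|X_t|\le\sqrt{v_t}$. Then, for all $\alpha,\tau>0$,
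\[
\PP\Big(\sum_tX_t>\frac\alpha2\sum_tv_t+\frac\tau\alpha\Big)\le e^{-\tau}.
\]
In particular, if $\sum_tv_t\le v$ for a constant $v>0$, then $\PP(\sum_tX_t>\sqrt{2v\tau})\le e^{-\tau}$.
\end{claim}

\begin{proof}
We have $\EE[e^{\alpha X_t}|\mathcal F_{t-1}]\le e^{\alpha^2v_t/2}$. This is an equality in the Gaussian case, and in the bounded case convexity bounds the left side by $\cosh(\alpha\sqrt{v_t})$. So $\exp(\alpha\sum_tX_t-\frac{\alpha^2}2\sum_tv_t)$ has mean at most one, and Markov's inequality gives the first bound. For the second, take $\alpha=\sqrt{2\tau/v}$.
\end{proof}

\end{document}
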